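\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{indentfirst}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}

\title{A direct derivation of reference priors\\ for scoring rule posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a proper scoring rule replaces the log-likelihood in the Bayes formula, a default prior can be chosen by maximizing the expected $\alpha$-divergence between prior and posterior. Giummol\`e, Mameli, Ruli and Ventura studied this problem by combining a third-order posterior expansion with the shrinkage argument. They found the square root of the determinant of the Godambe information for $|\alpha|<1$, and a differential equation for $\alpha=-1$.

This note has two purposes. The first is to give a simpler proof, with all remainders controlled. The divergence is written exactly as a ratio of two integrals against the flat-prior posterior. The case $|\alpha|<1$ then follows from the normal limit and Jensen's inequality, and the case $\alpha=-1$ from one correction term and the completion of a square. The second purpose is to amend the equation for $\alpha=-1$, which is false as printed. We give a counterexample and prove the correct equation, which does not involve the likelihood.
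\end{abstract}

\section{Introduction}

Proper scoring rules provide substitutes for likelihoods that are intractable or too sensitive to outliers; see Dawid {\em et al.} (2016). Giummol\`e {\em et al.} (2019), hereafter GMRV, insert a calibrated scoring rule in the Bayes formula and call the result the SR-posterior. Their main result, Theorem 4.1, describes the prior that asymptotically maximizes the expected $\alpha$-divergence from the SR-posterior, for $|\alpha|<1$ and for $\alpha=-1$. Numbers and formulae quoted here refer to the arXiv version of that paper.

For the ordinary posterior, the criterion goes back to Bernardo (1979), whose argument from posterior normality was made rigorous for $\alpha=0$ by Clarke and Barron (1994). The $\chi^2$ case was studied by Clarke and Sun (1997), and general $\alpha$ by Ghosh {\em et al.} (2011) and Liu {\em et al.} (2014). Van Biesbroeck (2023) gives a rigorous treatment of $0<\alpha<1$ for log-concave likelihoods with sub-Gaussian scores. For scoring rules, the only proof we know is that of GMRV; Nakagawa and Hashimoto (2021) quote its conclusion for $|\alpha|<1$. That proof follows Liu {\em et al.} (2014). It applies the shrinkage argument (Datta and Mukerjee, 2004) and, for $\alpha=-1$, multiplies third-order expansions of three posteriors, centred at two different estimators, before solving a system of Euler--Lagrange equations.

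Our first goal is to avoid these steps. GMRV interchange the integrals over the parameter and over the sample, which brings in the ordinary posterior. We leave the integrals in their original order and expand the prior about the true parameter. A single posterior is then involved, it does not depend on the prior, and only its first correction term is needed. The tools are classical. Treating a posterior quantity as a ratio of Laplace integrals is the idea of Tierney and Kadane (1986), the correction term is that of Johnson (1970), and the bias of the estimator is computed as in Cox and Snell (1968). The final convexity step is common to the works on reference priors cited above.

Our second goal concerns the statement itself. The part with $|\alpha|<1$ is proved as GMRV state it. The part with $\alpha=-1$ cannot be, because the printed formula is wrong for general scoring rules. We prove a corrected formula, in every dimension.

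Section 2 fixes notation and assumptions, and Section 3 states the one lemma we need. Section 4 contains the theorem, Section 5 the counterexample and Section 6 some closing remarks. Proofs are collected in the Appendix.

\section{Scoring rules}

Let $x_1,\dots,x_n$ be a random sample from $P_\theta$, with $\theta$ in an open set $\Theta\subseteq\mathbb R^d$. We reserve $\theta$ for the true value and write $t$ for a generic one. Let $S(x;t)$ be the loss that a proper scoring rule assigns to $P_t$ when $x$ is observed, and put
\[
S(t)=\sum_{i=1}^nS(x_i;t),\qquad \bar S=S/n,\qquad \mu(t)=E_\theta S(X;t).
\]
Subscripts on $S$ denote derivatives in $t$, and repeated indices are summed. With all derivatives of $S(X;t)$ taken at $t=\theta$, define
\[
K_{jk}=E_\theta S_{jk},\quad J_{jk}=E_\theta (S_jS_k),\quad
B_{jkl}=E_\theta S_{jkl},\quad \nu_{jk,l}=E_\theta(S_{jk}S_l).
\]
The Godambe information is $G=V^{-1}$, where $V=K^{-1}JK^{-1}$. The entries of $K^{-1}$ and $V$ are written $K^{ij}$ and $V^{ij}$, and $|G|$ is the determinant. The calibration matrix $C=C(\theta)$ satisfies $C^TKC=G$.

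\subsection{Regularity conditions}

As is usual in reference analysis (Berger {\em et al.}, 2009), priors are compared on an arbitrary compact piece $D$ of the parameter space. Let $D\subset U\subseteq\Omega\subset\Theta$ be compact convex sets with nonempty interiors, with $D$ in the interior of $U$. The estimator $\tilde\theta$ minimizes $S$ on $U$, and $\tilde C=C(\tilde\theta)$. Let $\|h\|_j$ be the largest absolute value on $\Omega$ of $h$ and its derivatives up to order $j$. GMRV do not list their regularity conditions; ours are as follows.
\begin{itemize}
\item[(C1)] $S(x;\cdot)$ is of class $C^5$, and $\sup_{\theta\in D}E_\theta\|S(X;\cdot)\|_5^p<\infty$ for every $p$.
\item[(C2)] For some $c>0$, $\mu(t)-\mu(\theta)\ge c|t-\theta|^2$ for all $\theta\in D$ and $t\in\Omega$.
\item[(C3)] $K,J,B,\nu,C$ are $C^3$ functions of $\theta$, and $K,J$ are positive definite.
\item[(C4)] $t^*=\tilde\theta+\tilde C(t-\tilde\theta)$ lies in $\Omega$ for every $t\in D$ and every sample.
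\end{itemize}
Condition (C2) follows by compactness if the rule is strictly proper, the model is identifiable and $E_\theta S(X;t)$ is jointly continuous. Condition (C4) makes the SR-posterior well defined. It holds for a large enough $\Omega$ whenever $\Theta=\mathbb R^d$.

\section{The scoring rule posterior}

A prior will be a positive continuous probability density $\pi$ on $D$. With the curvature adjustment of Chandler and Bate (2007) and Ribatet {\em et al.} (2012), the SR-posterior is
\[
\pi_{SR}(t|x)\propto\pi(t)\exp\{-S(t^*)\},\qquad t\in D.
\]
Put $\eps=n^{-1/2}$. Let $q$ be the density of $w=(t-\theta)/\eps$ under the SR-posterior with a {\em flat} prior. It is supported by $D_n=(D-\theta)/\eps$. Further, let
\[
z=(\tilde\theta-\theta)/\eps,\qquad
H=\tilde C^T\,\nabla^2\bar S(\tilde\theta)\,\tilde C,\qquad
R(v)=\tfrac16\bar S_{jkl}(\tilde\theta)(\tilde Cv)^j(\tilde Cv)^k(\tilde Cv)^l,
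\]
\[
\eta=\|\bar S-\mu\|_4,\qquad A=\{\eta\le n^{-1/4}\}.
\]
We write $W=O_*(b_n)$ if $E_\theta|W|^p=O(b_n^p)$ for every $p\ge1$, uniformly in $\theta$. By H\"older's inequality these orders add and multiply in the usual way, and $W=O_*(b_n)$ implies $E_\theta W=O(b_n)$. The letters $c$ and $\kappa$ denote positive constants, free of $n$, $\theta$ and the sample, whose values may change. The centred normal density with variance $V$ is $\phi(\cdot\,;V)$.

\begin{lemma}\label{lem}
Under (C1)--(C4), the following hold for large $n$.
\begin{itemize}
\item[(a)] $\eta=O_*(\eps)$, and $\tilde\theta-\theta$ and $H-G$ have norm at most $\kappa\eta$. Hence $z=O_*(1)$, and $1_{A^c}=O_*(\eps^p)$ for every $p$. On $A$, $\nabla S(\tilde\theta)=0$.
\item[(b)] $q(w)\le\kappa L^de^{-|w|/L}$ for all $w$, where $1\le L=O_*(1)$.
\item[(c)] On $A$, uniformly for $v\in\mathbb R^d$ and for $\theta$ in a compact subset of the interior of $D$,
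\[
q(z+v)=\phi(v;H^{-1})\{1-\eps R(v)\}+O(\eps^2)\,e^{-c|v|^2}.
\]
\end{itemize}
\end{lemma}

Part (c) is Laplace's approximation with one correction term. Parts (a) and (b) hold uniformly on the whole of $D$, and they allow expectations to be taken.

\section{Reference priors from $\alpha$-divergences}

The criterion is the divergence between prior and SR-posterior, averaged over the marginal distribution of the sample:
\[
T(\pi)=\frac1{\alpha(1-\alpha)}\int_D
E_\theta\Big[1-\int_D\pi(t)^\alpha\pi_{SR}(t|X)^{1-\alpha}dt\Big]\pi(\theta)\,d\theta .
\]
For $\alpha=0$ the Kullback--Leibler divergence $\int\pi_{SR}\log(\pi_{SR}/\pi)$ is averaged instead.

Let $Z=\int_D|G|^{1/2}$ and $\gamma_\alpha=\int\phi^{1-\alpha}$, with $\phi$ the standard normal density on $\mathbb R^d$. Let $f_\alpha(r)=(r^{1+\alpha}-r)/\alpha$ and $f_0(r)=r\log r$. For $\alpha=-1$ we also need the vectors $a$ and $m$ with components $a_i=C_{ji}B_{jkl}K^{kl}$ and
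\begin{equation}\label{m}
m^i=K^{ij}K^{kl}\big(\nu_{jk,l}-\tfrac12\nu_{kl,j}\big)
+\tfrac12B_{jkl}\big(V^{ij}K^{kl}-K^{ij}V^{kl}\big)
+\tfrac12V^{ij}\partial_j\log\frac{|G|}{|K|}.
\end{equation}
Since $CVC^T=K^{-1}$, $a$ is the vector $a^S$ of GMRV. The proof will show that $m/n$ is the leading bias of $\tilde\theta$ when samples are weighted by $|H|^{1/2}$. Finally, with $(\nabla\cdot V)^i=\partial_jV^{ij}$, put
\begin{equation}\label{u}
u=\tfrac32a-2Gm+\tfrac54\nabla\log|G|+\tfrac52G\,(\nabla\cdot V).
\end{equation}

\begin{theorem}\label{main}
Assume (C1)--(C4).

(i) Let $|\alpha|<1$ and $\pi_G=|G|^{1/2}/Z$. For every prior $\pi$,
\begin{equation}\label{first}
\lim_{n\to\infty}n^{d\alpha/2}\{T(\pi_G)-T(\pi)\}
=\frac{\gamma_\alpha Z^{-\alpha}}{1-\alpha}\int_Df_\alpha(\pi/\pi_G)\,\pi_G\,d\theta,
\end{equation}
and the limit is positive unless $\pi=\pi_G$. Thus $\pi_G$ is the unique asymptotic maximizer of $T$.

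(ii) Let $\alpha=-1$ and
\[
Q(\pi)=\int_D|G|^{1/2}(\nabla\log\pi-u)^TV(\nabla\log\pi-u)\,d\theta .
\]
If $\pi_1,\pi_2$ are $C^3$ priors with $\nabla\log\pi_1=\nabla\log\pi_2$ near the boundary of $D$, then
\begin{equation}\label{second}
T(\pi_1)-T(\pi_2)=\tfrac18\gamma_{-1}\,n^{d/2-1}\{Q(\pi_2)-Q(\pi_1)+O(n^{-1/2})\}.
\end{equation}
Thus a prior $\pi_\chi$ with
\begin{equation}\label{chi}
\nabla\log\pi_\chi=u
\end{equation}
is the unique asymptotic maximizer of $T$ among the priors comparable with it in this way.
\end{theorem}

See the Appendix for the proof.

The boundary proviso in (ii) is implicit in GMRV. Their Euler--Lagrange equations refer to variations of $\nabla\log\pi$ that vanish at the boundary, and they discard the same boundary term.

For $d=1$, equation (\ref{chi}) always has a solution, and any other $C^3$ prior can be improved by moving its logarithmic derivative towards $u$ on a small interval. For $d>1$, (\ref{chi}) is solvable only if $u$ is a gradient. Formula (\ref{second}) holds regardless, and reduces the problem to the least squares approximation of $u$ by gradients.

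GMRV describe $C$ as a fixed matrix. We have evaluated it at $\tilde\theta$, so that the posterior can be computed from the data. If it is evaluated at the true $\theta$ instead, the same proof applies, and the only change is that the last term of (\ref{m}) disappears.

\subsection{The logarithmic score}

Here $K=J=G=I$, the Fisher information, and $C$ is the identity. The relation $\partial_lI_{jk}=B_{jkl}-\nu_{jk,l}$ turns (\ref{m}) into $2Im=a+\nabla\log|I|+2I(\nabla\cdot I^{-1})$, so that
\begin{equation}\label{log}
u=\tfrac12a+\tfrac14\nabla\log|I|+\tfrac12I(\nabla\cdot I^{-1}).
\end{equation}
For $d=1$ this is $(2B-I')/(4I)$, which gives the prior of Ghosh {\em et al.} (2011); see also Ghosh (2011, Remark 3).

\subsection{The Hyv\"arinen score}

For a scalar exponential family with density proportional to $\exp\{tx+h(x)\}$, the score is $h''(x)+\frac12\{t+h'(x)\}^2$. Then $K=1$, $B=\nu=0$ and $V=\operatorname{Var}_\theta h'(X)$. It follows that $a=0$ and $m=-V'/2$, so $\pi_G\propto V^{-1/2}$ and $\pi_\chi\propto V^{9/4}$.

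\section{A counterexample}

In place of $u$, Theorem 4.1 of GMRV has
\begin{equation}\label{printed}
\tfrac14\Big[6a^SG^{-1}+4a^\ell I^{-1}+|G|^{-1}\frac{\partial|G|}{\partial\theta}(5G^{-1}-4\Sigma)
+2G\,\nabla\cdot(5G^{-1}-4\Sigma)\Big]\Gamma .
\end{equation}
Here $\Gamma=(G^{-1}-4I^{-1}+4\Sigma)^{-1}$, and $\Sigma$ is the asymptotic value of $n\operatorname{Cov}_\theta(\tilde\theta,\hat\theta)$, with $\hat\theta$ the maximum likelihood estimator. For $d=1$, $a^\ell=E_\theta(\ell''')/I$, where $\ell$ is the log-likelihood of one observation. For the logarithmic score, (\ref{printed}) agrees with (\ref{log}) once the factor $G$ in front of the divergence is deleted, so that factor appears to be a misprint. The following example has $G=1$ and is unaffected by it.

Let $X=(X^{(1)},X^{(2)})$ have independent components, with $X^{(1)}\sim N(\theta,1)$ and $X^{(2)}$ Poisson with mean $e^\theta$. Take the marginal logarithmic score, which up to a constant is $S(x;t)=\frac12(x^{(1)}-t)^2$. Conditions (C1)--(C4) hold with $K=J=G=C=1$ and $B=\nu=0$. Hence $a^S=0$ and $u=0$.

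On the other hand, $I=1+e^\theta$ and $a^\ell=-e^\theta/I$. To first order,
\[
\hat\theta-\theta=I^{-1}\{(\bar X^{(1)}-\theta)+(\bar X^{(2)}-e^\theta)\},
\]
so $\Sigma=1/I$ and $\Gamma=1$. Therefore (\ref{printed}) equals
\[
\frac14\Big[-\frac{4e^\theta}{I^2}+\frac{8e^\theta}{I^2}\Big]=\frac{e^\theta}{(1+e^\theta)^2}\neq0 .
\]
By (\ref{second}), the corresponding prior is strictly improved by shrinking its logarithmic derivative towards zero on any interior interval.

The failure can also be seen without Theorem \ref{main}. If $X^{(2)}$ is removed from the model, (\ref{printed}) becomes $0$. Yet $T(\pi)$ is unchanged, for every $n$ and every $\pi$, because the SR-posterior never uses $X^{(2)}$. So (\ref{printed}) assigns two different maximizers to the same functional.

In the original proof, a term linear in $\tilde\theta-\hat\theta$ is dropped because its mean is $o(n^{-1/2})$. That mean is in general of order $n^{-1}$, which is the order being retained.

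\section{Conclusions}

The optimality of $|G|^{1/2}$ for $|\alpha|<1$ depends only on the normal limit of the flat-prior SR-posterior and on a tail bound. For $\alpha=-1$, the first two posterior moments and the bias of $\tilde\theta$ are enough. Neither case needs the shrinkage argument, the ordinary posterior or the maximum likelihood estimator. In particular, the corrected $\chi^2$ prior is determined by moments of the derivatives of the scoring rule, so it does not require derivatives of the likelihood.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem}}

\begin{proof}
We use two standard inequalities. For $p>d$, Sobolev's inequality gives $\sup_\Omega|h|^p\le\kappa_p\int_\Omega(|h|^p+|\nabla h|^p)$ (Adams and Fournier, 2003). For $p\ge2$ and a mean $\bar W$ of $n$ independent copies of $W$, the Marcinkiewicz--Zygmund inequality gives $E|\bar W-EW|^p\le\kappa_p\eps^pE|W|^p$ (Chow and Teicher, 1997). Combining them is a familiar device; see Yoshida (2011).

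(a) Applied to $\bar S-\mu$ and its derivatives, these inequalities and (C1) give $\eta=O_*(\eps)$. Markov's inequality then bounds $P_\theta(A^c)$. Since $\bar S(\tilde\theta)\le\bar S(\theta)$, (C2) yields
\[
c|\tilde\theta-\theta|^2\le\mu(\tilde\theta)-\mu(\theta)\le\kappa\eta|\tilde\theta-\theta| .
\]
So $|\tilde\theta-\theta|\le\kappa\eta$, and the bound on $H-G$ follows from $C^TKC=G$. On $A$, $\tilde\theta$ is interior to $U$ and is therefore a stationary point.

(b) On $D_n$ we have $q(w)\propto e^{-\psi(w-z)}$, where $\psi(v)=S(\tilde\theta+\eps\tilde Cv)-S(\tilde\theta)$. On $A$, the Hessian of $\bar S$ is bounded on $\Omega$, and its eigenvalues exceed $c$ on a ball of fixed radius about $\theta$. Outside that ball, $\bar S(t)-\bar S(\tilde\theta)\ge\mu(t)-\mu(\theta)-2\eta\ge c$. As $\Omega$, $\tilde C$ and $\tilde C^{-1}$ are bounded, it follows that on $A$
\begin{equation}\label{psi}
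c|v|^2\le\psi(v)\le\kappa|v|^2,\qquad|\nabla\psi(v)|\le\kappa|v|\qquad(z+v\in D_n).
\end{equation}

Let $w_0$ be a mode of $q$. We claim that, for a suitable $L=O_*(1)$ and all $w\in D_n$,
\begin{equation}\label{claim}
q(w)\le q(w_0)e^{1-|w|/L},\qquad\text{and}\qquad|\nabla\log q(w)|\le L\ \text{ if }|w-w_0|\le1 .
\end{equation}
The first bound is trivial when $|w|\le L$. On $A$, take for $L$ a large multiple of $1+|z|$. Since $0\in D_n$, we have $\psi(w_0-z)\le\psi(-z)\le\kappa|z|^2$, so $|w_0-z|\le\kappa|z|$. The second bound now follows from (\ref{psi}). So does the first, because for $|w|>L$
\[
\log\{q(w_0)/q(w)\}\ge c|w-z|^2-\kappa|z|^2\ge|w| .
\]
On $A^c$, take for $L$ a large multiple of $\sqrt n(1+\eta)$, which bounds both $|w|$ and $|\nabla\log q|$ on $D_n$. By (a), $L=O_*(1)$, and (\ref{claim}) is proved.

Now shrink the convex set $D_n$ towards $w_0$ until its diameter is $1/L$. The resulting subset has volume $cL^{-d}$, and $q\ge q(w_0)/e$ on it. Since $\int q=1$, we get $q(w_0)\le\kappa L^d$, which proves (b).

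(c) Put $\psi_0(v)=\frac12v^THv$. On $A$, for $z+v\in D_n$, Taylor's formula gives
\[
\psi-\psi_0=O(\eps|v|^3),\qquad\psi-\psi_0=\eps R+O(\eps^2|v|^4).
\]
Both $\psi$ and $\psi_0$ are at least $c|v|^2$, so
\[
e^{-\psi(v)}1_{D_n}(z+v)=e^{-\psi_0(v)}\{1-\eps R(v)\}+O(\eps^2)e^{-c|v|^2}.
\]
This also holds for $z+v\notin D_n$, because then $|v|\ge c/\eps$ and the remainder absorbs the main term. As $R$ is odd, the integral of the right side is $\int e^{-\psi_0}+O(\eps^2)$. Dividing by it proves (c).
\end{proof}

\subsection*{Proof of Theorem \ref{main}}

\begin{proof}
Let $\rho(w)=\pi(\theta+\eps w)/\pi(\theta)$, which lies between two positive constants. In the variable $w$, the prior has density $\eps^d\pi(\theta)\rho$ and the SR-posterior has density $\rho q/\int\rho q$. Hence, exactly,
\begin{equation}\label{id}
\alpha(1-\alpha)T(\pi)=1-\eps^{d\alpha}\int_D\pi^{1+\alpha}E_\theta(F_\alpha)\,d\theta,
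\qquad F_\alpha=\frac{\int\rho\,q^{1-\alpha}}{(\int\rho\,q)^{1-\alpha}},
\end{equation}
for $\alpha\ne0$, while for $\alpha=0$
\begin{equation}\label{id0}
T(\pi)=\int_D\pi\{E_\theta(F_0)-\log(\eps^d\pi)\}\,d\theta,
\qquad F_0=\frac{\int\rho\,q\log q}{\int\rho\,q}-\log\int\rho\,q .
\end{equation}

\medskip\noindent{\em The case $|\alpha|<1$.}
Lemma \ref{lem}(b) and the bound $q|\log q|\le q^{1/2}+q^2$ show that $F_\alpha=O_*(1)$. Fix $\theta$ in the interior of $D$. Along any sequence of samples in $A$, Lemma \ref{lem} gives $q(z+v)\to\phi(v;V)$, $q(z+v)\le\kappa e^{-c|v|^2}$ and $\rho(z+v)\to1$. By dominated convergence, and since $P_\theta(A)\to1$,
\[
F_\alpha\to\gamma_\alpha|G|^{-\alpha/2}\quad(\alpha\ne0),\qquad
F_0\to\textstyle\int\phi\log\phi+\frac12\log|G|
\]
in probability. As $F_\alpha=O_*(1)$, the expectations converge as well and are bounded in $\theta$. Substituting in (\ref{id}) and (\ref{id0}) gives (\ref{first}). Finally, $f_\alpha(1)=0$ and $f_\alpha''(r)=(1+\alpha)r^{\alpha-1}>0$. By Jensen's inequality, the limit is positive unless $\pi=\pi_G$.

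\medskip\noindent{\em The case $\alpha=-1$.}
Write $F=F_{-1}$ and $\gamma=\gamma_{-1}$, so that (\ref{id}) reads $1+2T(\pi)=n^{d/2}\int_DE_\theta(F)\,d\theta$. With $y=\nabla\log\pi(\theta)$ and $Y=\nabla y+yy^T$,
\[
\rho(w)=1+\eps y^Tw+\tfrac12\eps^2w^TYw+O(\eps^3|w|^3).
\]
Let $N=\int q^2$. For $j=1,2$, let $e_j$ and $M_j$ be the means of $w$ and $ww^T$ under the density proportional to $q^j$. None of these depends on the prior. By Lemma \ref{lem}(b), $N$, $e_1$, $M_1$, $Ne_2$, $NM_2$ and $\int|w|^3q^j$ are $O_*(1)$. Insert the expansion of $\rho$ in $F$, and use $(1+\delta)^{-2}=1-2\delta+3\delta^2+O(|\delta|^3)$, valid for $1+\delta\ge c$. Uniformly on $D$,
\begin{equation}\label{F}
\begin{split}
F=N\big[1&+\eps y^T(e_2-2e_1)+\tfrac12\eps^2\tr\{Y(M_2-2M_1)\}\\
&+\eps^2(y^Te_1)\,y^T(3e_1-2e_2)\big]+O_*(\eps^3).
\end{split}
\end{equation}
Outside a compact subset $D_0$ of the interior of $D$, the priors $\pi_1$ and $\pi_2$ have the same $y$ and $Y$. There their values of $E_\theta F$ differ by $O(\eps^3)$, so we may assume $\theta\in D_0$. By Lemma \ref{lem}(a), the event $A^c$ contributes a negligible amount to the expectation of any $O_*(1)$ variable, so we may also compute on $A$.

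By Lemma \ref{lem}(c), $q(z+v)^j=\phi(v;H^{-1})^j\{1-j\eps R(v)\}+O(\eps^2)e^{-c|v|^2}$. Up to errors $O_*(\eps)$, we have $H^{-1}=V$, $\tilde C=C$ and $\bar S_{ikl}(\tilde\theta)=B_{ikl}$. The fourth moments of $N_d(0,H^{-1}/j)$ thus give $vR(v)$ the mean $Va/(2j^2)+O_*(\eps)$. Since $R$ is odd,
\[
N=\gamma|H|^{1/2}+O(\eps^2),\qquad e_j=z-\frac{\eps}{2j}Va+O_*(\eps^2),\qquad M_j=zz^T+\frac Vj+O_*(\eps),
\]
and (\ref{F}) becomes
\begin{equation}\label{F2}
\begin{split}
F-N={}&\eps^2\gamma|G|^{1/2}\big\{\tfrac34y^TVa-\tfrac12z^TYz-\tfrac34\tr(YV)+(y^Tz)^2\big\}\\
&-\eps\,y^T(Nz)+O_*(\eps^3).
\end{split}
\end{equation}

It remains to find the means of $zz^T$ and $Nz$. Let $\xi_j=\bar S_j(\theta)/\eps$ and $\xi_{jk}=\{\bar S_{jk}(\theta)-K_{jk}\}/\eps$. These are centred and $O_*(1)$, with $E_\theta(\xi_j\xi_k)=J_{jk}$ and $E_\theta(\xi_{jk}\xi_l)=\nu_{jk,l}$. Expanding $\nabla S(\tilde\theta)=0$ about $\theta$ gives
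\[
z^i=-K^{ij}\{\xi_j+\eps\,\xi_{jk}z^k+\tfrac12\eps B_{jkl}z^kz^l\}+O_*(\eps^2).
\]
Therefore $E_\theta(zz^T)=V+O(\eps)$ and $E_\theta(\xi_{kl}z^i)=-K^{ij}\nu_{kl,j}+O(\eps)$, and then
\[
E_\theta(z^i)=\eps K^{ij}\big(K^{kl}\nu_{jk,l}-\tfrac12B_{jkl}V^{kl}\big)+O(\eps^2).
\]
Moreover, $|H|=|\nabla^2\bar S(\tilde\theta)|\,|\tilde C|^2$ and $|C|^2=|G|/|K|$, so
\[
N=\gamma|G|^{1/2}\Big[1+\frac\eps2\Big\{K^{kl}(\xi_{kl}+B_{jkl}z^j)+z^j\partial_j\log\frac{|G|}{|K|}\Big\}\Big]+O_*(\eps^2).
\]
Multiplying by $z$ and taking means, we obtain $E_\theta(Nz)=\eps\gamma|G|^{1/2}m+O(\eps^2)$, with $m$ as in (\ref{m}).

The mean of (\ref{F2}) is therefore $\frac14\eps^2\gamma\,\Lambda+O(\eps^3)$, where
\begin{align*}
\Lambda&=|G|^{1/2}\{y^T(3Va-4m)-5\tr(V\nabla y)-y^TVy\}\\
&=|G|^{1/2}\{u^TVu-(y-u)^TV(y-u)\}-5\nabla\cdot(|G|^{1/2}Vy).
\end{align*}
The second line holds because (\ref{u}) is equivalent to
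\[
2Vu=3Va-4m+5|G|^{-1/2}\,\nabla\cdot(|G|^{1/2}V).
\]
Subtract these expressions for $\pi_1$ and $\pi_2$ and integrate over $D$. The terms $E_\theta N$ and $u^TVu$ cancel. The divergence integrates to zero, since the two values of $y$ agree near the boundary. What remains is (\ref{second}). Lastly, $Q\ge0$, with equality exactly when (\ref{chi}) holds.
\end{proof}

\section*{References}

\begin{description}
\item Adams, R.A., Fournier, J.J.F. (2003). {\em Sobolev Spaces}, 2nd ed. Academic Press.
\item Berger, J.O., Bernardo, J.M., Sun, D. (2009). The formal definition of reference priors. {\em Ann.\ Statist.}, {\bf 37}, 905--938.
\item Bernardo, J.M. (1979). Reference posterior distributions for Bayesian inference. {\em J.\ Roy.\ Statist.\ Soc.} B, {\bf 41}, 113--147.
\item Chandler, R.E., Bate, S. (2007). Inference for clustered data using the independence loglikelihood. {\em Biometrika}, {\bf 94}, 167--183.
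\item Chow, Y.S., Teicher, H. (1997). {\em Probability Theory}, 3rd ed. Springer.
\item Clarke, B., Barron, A.R. (1994). Jeffreys' prior is asymptotically least favorable under entropy risk. {\em J.\ Statist.\ Plann.\ Inf.}, {\bf 41}, 37--60.
\item Clarke, B., Sun, D. (1997). Reference priors under the chi-squared distance. {\em Sankhy\=a} A, {\bf 59}, 215--231.
\item Cox, D.R., Snell, E.J. (1968). A general definition of residuals. {\em J.\ Roy.\ Statist.\ Soc.} B, {\bf 30}, 248--275.
\item Datta, G.S., Mukerjee, R. (2004). {\em Probability Matching Priors: Higher Order Asymptotics}. Springer.
\item Dawid, A.P., Musio, M., Ventura, L. (2016). Minimum scoring rule inference. {\em Scand.\ J.\ Statist.}, {\bf 43}, 123--138.
\item Ghosh, M. (2011). Objective priors: an introduction for frequentists. {\em Statist.\ Sci.}, {\bf 26}, 187--202.
\item Ghosh, M., Mergel, V., Liu, R. (2011). A general divergence criterion for prior selection. {\em Ann.\ Inst.\ Statist.\ Math.}, {\bf 63}, 43--58.
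\item Giummol\`e, F., Mameli, V., Ruli, E., Ventura, L. (2019). Objective Bayesian inference with proper scoring rules. {\em TEST}, {\bf 28}, 728--755. arXiv:1711.10819.
\item Johnson, R.A. (1970). Asymptotic expansions associated with posterior distributions. {\em Ann.\ Math.\ Statist.}, {\bf 41}, 851--864.
\item Liu, R., Chakrabarti, A., Samanta, T., Ghosh, J.K., Ghosh, M. (2014). On divergence measures leading to Jeffreys and other reference priors. {\em Bayesian Analysis}, {\bf 9}, 331--370.
\item Nakagawa, T., Hashimoto, S. (2021). On default priors for robust Bayesian estimation with divergences. {\em Entropy}, {\bf 23}, 29. arXiv:2004.13991.
\item Ribatet, M., Cooley, D., Davison, A.C. (2012). Bayesian inference from composite likelihoods, with an application to spatial extremes. {\em Statist.\ Sin.}, {\bf 22}, 813--845.
\item Tierney, L., Kadane, J.B. (1986). Accurate approximations for posterior moments and marginal densities. {\em J.\ Amer.\ Statist.\ Assoc.}, {\bf 81}, 82--86.
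\item Van Biesbroeck, A. (2023). Generalized mutual information and their reference priors under Csizar $f$-divergence. arXiv:2310.10530.
\item Yoshida, N. (2011). Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. {\em Ann.\ Inst.\ Statist.\ Math.}, {\bf 63}, 431--479.
\end{description}

\end{document}
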